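# Agnostic Learning of Piecewise Polynomials in One Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kearns, Schapire and Sellie that piecewise polynomials on the line are efficiently agnostically learnable under the quadratic loss. The algorithm sorts a sample and outputs a moving average of the labels, taken from left to right. Its analysis consists of one telescoping sum and one exponential moment, and uses no dynamic programming, regression, combinatorial dimension or uniform convergence. The resulting sample bound is smaller than the original one, and the running time is nearly linear in the sample size.

**Keywords:** agnostic learning, piecewise polynomials, bounded variation, on-line learning

## 1. Introduction

An agnostic learner must predict almost as well as the best function in a given class while knowing nothing about how the labels are produced. A proof that this can be done efficiently usually has two parts: an algorithm that fits the sample, and a theorem showing that no hypothesis available to the algorithm can overfit.

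The central positive result of Kearns, Schapire and Sellie (1994), their Theorem 6, is proved in this way. It states that, for instances in $\mathbb{R}$ and labels in $[-M,M]$, the $s$-piecewise degree-$d$ polynomials are agnostically learnable under the quadratic loss, in time polynomial in $s$, $d$, $M$, $1/\epsilon$ and $1/\delta$, from

$$\frac{9216M^4}{\epsilon^2}\left(4s(1+d)^2(2+d)\ln\frac{192eM^2}{\epsilon}+\ln\frac{16}{\delta}\right) \tag{1}$$

observations. The sample is fitted by least squares inside a dynamic program (their Theorem 4). Overfitting is excluded by a pseudo dimension bound for piecewise classes (their Theorem 5), Dudley's (1978) theorem on vector spaces of functions, and the uniform convergence theorem of Pollard (1984) and Haussler (1992).

In this paper we prove the theorem without either part. We pass over the sorted sample once, maintaining a moving average of the labels. The value of this average on reaching an observation depends only on earlier observations. Hence, if coin flips divide the sample into training and test observations, the difference between test loss and training loss is a martingale. The only outside facts we need are Jensen's inequality and $\cosh t\le e^{t^2/2}$.

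Several earlier studies are close to this one. Long (1998, 2004) showed that functions of bounded variation are efficiently agnostically learnable under the absolute loss. Baby and Wang (2019) and Baby, Zhao and Wang (2021) estimate such functions by running an on-line learner along the instances. They assume that the labels are function values plus noise, and they measure error at the given instances. Uniform convergence can also be avoided by the leave-one-out method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023), adapted to agnostic learning by Dughmi, Kalayci and York (2025) and Mathiasen, Qian and Zhivotovskiy (2026). That method is much more general than ours, but it requires a leave-one-out bound, an average of predictors trained on many prefixes of the sample, and both a forward and a reverse martingale.

Our ingredients are also known. Theorem 1 below is the standard tracking bound for gradient descent (Cesa-Bianchi, Long & Warmuth, 1996; Herbster & Warmuth, 2001; Zinkevich, 2003). Comparison with an unused sample goes back to Vapnik and Chervonenkis (1971), and the exponential moment estimate to Hoeffding (1963) and Azuma (1967). On-line bounds are combined with martingales by Cesa-Bianchi, Conconi and Gentile (2004) and by Rakhlin and Sridharan (2017), and martingales indexed by the value of an observation are familiar in survival analysis (Aalen, 1978). Clamping a polynomial and counting its monotone stretches is taken from the original proof. What is new, to our knowledge, is the argument of Theorem 2, which shows that the record of a single sorted pass is itself a good agnostic hypothesis.

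Section 2 fixes the model. Section 3 describes and analyzes the algorithm, Section 4 applies it to piecewise polynomials, and Section 5 poses two questions.

## 2. Definitions and model

Let $X\subseteq\mathbb{R}$ and $Y\subseteq[-M,M]$. *Observations* $(x,y)$ are drawn independently from an arbitrary distribution $A$ on $X\times Y$. In particular, the same instance $x$ may occur many times, with different labels. The *expected quadratic loss* of $h:X\to\mathbb{R}$ is

$$\mathbf{E}[Q_h]=\mathbf{E}_{(x,y)\sim A}[(h(x)-y)^2].$$

Here $h$ is held fixed, even when it was computed from a sample.

Fix a degree $d\ge 0$. The class $\mathcal{P}_s$ consists of the functions obtained by partitioning $\mathbb{R}$ into at most $s$ intervals, called *bins*, and choosing a polynomial of degree at most $d$ on each. Neither continuity nor boundedness is required. We write $opt(\mathcal{P}_s)=\inf_{t\in\mathcal{P}_s}\mathbf{E}[Q_t]$.

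**Definition.** An algorithm *agnostically learns* $\mathcal{P}_s$ if, for every $A$ and all inputs $0<\epsilon,\delta\le1$, it outputs a hypothesis $h$ that satisfies $\mathbf{E}[Q_h]\le opt(\mathcal{P}_s)+\epsilon$ with probability at least $1-\delta$.

As in the original theorem, $h$ need not belong to $\mathcal{P}_s$ (Kearns et al., 1994, Section 4.1). Running time counts arithmetic operations and comparisons.

Finally, $f:X\to\mathbb{R}$ has *variation at most* $V$ if $\sum_{j<k}|f(x_{j+1})-f(x_j)|\le V$ for every finite sequence $x_1\le\cdots\le x_k$ in $X$.

## 3. Agnostic learning by a single sweep

Throughout this section we take $M=1$.

### 3.1. The algorithm

The algorithm *Sweep* has two parameters, a sample size $m$ and a rate $0<\eta\le1/20$.

1. Draw $m$ observations and sort them by instance, breaking ties uniformly at random.¹
2. Keep each observation independently with probability $1/2$. Let $S=\langle(x_1,y_1),\ldots,(x_k,y_k)\rangle$ list the kept observations in their sorted order.
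3. Set $p_0=0$ and $p_j=p_{j-1}+\eta(y_j-p_{j-1})$ for $1\le j\le k$.
4. Output the function $h$ whose value at $x$ is the average of $p_j$ over the set
$$J(x)=\{0\le j\le k: x_j\le x\le x_{j+1}\},$$
where $x_0=-\infty$ and $x_{k+1}=+\infty$.

Thus $J(x)$ is the set of positions at which $x$ could be inserted into $S$, and $h(x)=p_j$ whenever $x_j<x<x_{j+1}$. Each $p_j$ is a convex combination of $p_{j-1}$ and $y_j$, so it lies in $[-1,1]$. The hypothesis is a step function with at most $2k+1$ steps, some of them single points, and it is computed in time $O(m\log m)$.

### 3.2. The loss on the sample

We first show that on any sorted sample, the moving average keeps up with every function of small variation.

**THEOREM 1** *If $f:X\to[-1,1]$ has variation at most $V$, then*

$$\sum_{j=1}^k\left[(p_{j-1}-y_j)^2-(f(x_j)-y_j)^2\right]\le\frac{1+4V}{\eta}+4\eta k.$$

**Proof:** Write $c_j=f(x_j)$. By convexity of the square, and then by the definition of $p_j$,

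$$\begin{aligned}
\eta\left[(p_{j-1}-y_j)^2-(c_j-y_j)^2\right]&\le 2\eta(p_{j-1}-y_j)(p_{j-1}-c_j)\\
&=(p_{j-1}-c_j)^2-(p_j-c_j)^2+\eta^2(p_{j-1}-y_j)^2.
\end{aligned}$$

Sum over $j$. The last terms total at most $4\eta^2k$. The others total at most

$$(p_0-c_1)^2+\sum_{j<k}\left[(p_j-c_{j+1})^2-(p_j-c_j)^2\right]\le1+4V,$$

since each bracket equals $(c_j-c_{j+1})(2p_j-c_j-c_{j+1})\le4|c_{j+1}-c_j|$. □

### 3.3. The expected loss

We now pass from the sample to the distribution, using the discarded observations as a test set.

**THEOREM 2** *Fix $f:X\to[-1,1]$ of variation at most $V$. For every distribution $A$, the output $h$ of Sweep satisfies*

$$\mathbf{Pr}\big[\mathbf{E}[Q_h]>\mathbf{E}[Q_f]+36\eta\big]\le\exp(1+4V-3\eta^2m).$$

**Proof:** Call this event $B$, and note that it is determined by $S$. Let $(u_1,v_1),\ldots,(u_m,v_m)$ be the full sorted list from step 1. Put $\sigma_i=-1$ if its $i$th entry is kept and $\sigma_i=+1$ if it is discarded. Let $j(i)$ be the number of kept entries before the $i$th, and define

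$$g_i=(p_{j(i)}-v_i)^2-(f(u_i)-v_i)^2-20\eta,\qquad W=\sum_{i=1}^m\sigma_ig_i.$$

We estimate $\mathbf{E}[e^{\eta W}]$ in two ways.

*First, condition on the full sorted list.* Then $g_i$ is determined by $\sigma_1,\ldots,\sigma_{i-1}$, and $|g_i|\le4+20\eta\le5$. Given these earlier signs, the mean of $e^{\eta\sigma_ig_i}$ is therefore $\cosh(\eta g_i)\le e^{13\eta^2}$. Averaging over $\sigma_m,\ldots,\sigma_1$ in turn, and then over the list, gives

$$\mathbf{E}[e^{\eta W}]\le e^{13\eta^2m}. \tag{2}$$

*Next, condition instead on $S$.* If the $i$th entry is the $j$th one kept, then $j(i)=j-1$. So by Theorem 1, the kept observations contribute at least $16\eta k-(1+4V)/\eta$ to $W$.

The coins are independent of the data, so we may equally well toss them first, then draw and sort the kept observations, and only afterwards draw the $m-k$ discarded ones and merge them in, with ties broken at random. Thus, given $S$, each discarded draw $(u,v)$ has distribution $A$. Given also $(u,v)$, the number of kept observations preceding it is uniform on $J(u)$. By convexity, the average of $(p_j-v)^2$ over $j\in J(u)$ is at least $(h(u)-v)^2$. Each discarded draw therefore contributes at least $\mathbf{E}[Q_h]-\mathbf{E}[Q_f]-20\eta$ to $\mathbf{E}[W\mid S]$, and on $B$ this exceeds $16\eta$.

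Adding the two kinds of contribution, we find that on $B$,

$$\mathbf{E}[W\mid S]\ge16\eta m-\frac{1+4V}{\eta}.$$

By Jensen's inequality,

$$\mathbf{E}[e^{\eta W}]\ge\mathbf{E}\big[e^{\eta\mathbf{E}[W\mid S]}\big]\ge\mathbf{Pr}[B]\cdot e^{16\eta^2m-1-4V}.$$

Comparison with (2) proves the theorem. □

The offset $20\eta$ serves only to make every observation contribute $16\eta$ whichever way its coin falls, so that $k$ never has to be estimated. Since the algorithm does not depend on $f$, we will need the theorem for just one nearly optimal function, and no union bound arises.

## 4. Application: learning piecewise polynomials

It remains to observe that a clamped piecewise polynomial has small variation.

**THEOREM 3** *Let $X\subseteq\mathbb{R}$ and $Y\subseteq[-M,M]$. The class $\mathcal{P}_s$ can be agnostically learned under the quadratic loss from*

$$m=\left\lceil\frac{600M^4}{\epsilon^2}\left(8s(d+1)+\ln\frac1\delta\right)\right\rceil$$

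*observations in time $O(m\log m)$. If $\epsilon\ge M^2$, no observations are needed.*

**Proof:** If $\epsilon\ge M^2$, output the zero function. Otherwise, divide the labels by $M$ and $\epsilon$ by $M^2$, and multiply the final hypothesis by $M$. Since $\mathcal{P}_s$ is closed under scaling, this reduces the problem to the case $M=1$ and $\epsilon<1$. Run *Sweep* with $\eta=\epsilon/40$.

For the analysis, fix $t\in\mathcal{P}_s$ with $\mathbf{E}[Q_t]\le opt(\mathcal{P}_s)+4\eta$, and let $f=\max(-1,\min(1,t))$. Clamping never moves a prediction away from a label in $[-1,1]$, so $\mathbf{E}[Q_f]\le\mathbf{E}[Q_t]$.

A nonconstant polynomial of degree at most $d$ has at most $d-1$ critical points, which divide the line into at most $d$ stretches on which it is monotone. Clamping preserves monotonicity, so every clamped polynomial of degree at most $d$ has variation at most $2d$. Along any nondecreasing sequence of instances, the changes of $f$ within a bin therefore total at most $2d$, and each of the at most $s-1$ changes of bin adds at most $2$. Hence $f$ has variation at most $V=2sd+2(s-1)$, and $1+4V\le8s(d+1)$.

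Our choice of $m$ gives $3\eta^2m\ge8s(d+1)+\ln(1/\delta)$. By Theorem 2, with probability at least $1-\delta$,

$$\mathbf{E}[Q_h]\le\mathbf{E}[Q_f]+36\eta\le opt(\mathcal{P}_s)+\epsilon. \qquad\square$$

Thus we recover the whole of the original theorem, including its sample bound. Indeed, for $\epsilon<M^2$ the first logarithm in (1) exceeds $1$, and $4s(1+d)^2(2+d)\ge8s(d+1)$, so $m$ is smaller than (1). The dependence on $d$ falls from cubic to linear, and the logarithmic factor in $M^2/\epsilon$ disappears.

The algorithm can also be made deterministic within the bound (1). Again take $M=1$, $\epsilon<1$ and $\eta=\epsilon/40$. Draw

$$k=\left\lceil600\epsilon^{-2}\big(8s(d+1)+\ln(1/\delta)+2\ln(1/\eta)\big)\right\rceil$$

observations, keep them all, and leave ties in order of arrival. The output is distributed as that of *Sweep* with $m=2k$, conditioned on keeping exactly $k$ observations. This is the likeliest of $2k+1$ possible counts, so the failure probability is at most $(2k+1)\exp(8s(d+1)-6\eta^2k)$. Since $2k+1\le\eta^{-2}e^{2\eta^2k}$, this is at most $\delta$.

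## 5. Open Problems

Although the original theorem places no restriction on the hypothesis, the original algorithm returns one whose number of pieces depends only on $s$ and $d$. Ours may have $2m+1$ steps. Is there an equally short proof that yields a hypothesis of size independent of $\epsilon$ and $\delta$?

We also do not claim that the dependence on $\epsilon$ in Theorem 3 is optimal, since the proof makes no use of the curvature of the quadratic loss. It would be interesting to know how much can be gained by replacing the moving average with a stronger on-line predictor.

## Notes

1. Because the draws are exchangeable, leaving tied observations in order of arrival produces a sorted list with the same distribution. The only randomness *Sweep* needs is therefore $m$ fair coins.

## References

Aalen, O. (1978). Nonparametric inference for a family of counting processes. *The Annals of Statistics, 6*, 701–726.

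Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal, 19*, 357–367.

Baby, D. & Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.

Baby, D., Zhao, X., & Wang, Y.-X. (2021). An optimal reduction of TV-denoising to adaptive online learning. arXiv:2101.09438.

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory, 50*, 2050–2057.

Cesa-Bianchi, N., Long, P. M., & Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks, 7*, 604–619.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *The Annals of Probability, 6*, 899–929.

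Dughmi, S., Kalayci, Y., & York, G. (2025). Is transductive learning equivalent to PAC learning? *Proceedings of the International Conference on Algorithmic Learning Theory*.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation, 100*, 78–150.

Herbster, M. & Warmuth, M. K. (2001). Tracking the best linear predictor. *Journal of Machine Learning Research, 1*, 281–309.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Kearns, M. J., Schapire, R. E., & Sellie, L. M. (1994). Toward efficient agnostic learning. *Machine Learning, 17*, 115–141.

Long, P. M. (1998). On the sample complexity of learning functions with bounded variation. *Proceedings of the Eleventh Annual Conference on Computational Learning Theory* (pp. 126–133).

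Long, P. M. (2004). Efficient algorithms for learning functions with bounded variation. *Information and Computation, 188*, 99–115.

Mathiasen, M. E., Qian, J., & Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer-Verlag.

Rakhlin, A. & Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *Proceedings of the Conference on Learning Theory*.

Vapnik, V. N. & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*, 264–280.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the Twentieth International Conference on Machine Learning* (pp. 928–936).
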